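# GLOBAL CONVERGENCE OF HEAVY BALL ITERATIVE HARD THRESHOLDING FOR UNDERDETERMINED GAUSSIAN MATRIX SENSING, NEARLY UP TO THE PARAMETER COUNT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the search for a real $m\times n$ matrix of rank at most $r$ that satisfies $s$ linear equations with i.i.d. Gaussian coefficients. Let $d=r(m+n-r)$ be the number of parameters. Suppose that $s\le(1-\epsilon)d$ for a fixed $\epsilon>0$ and that $\min(m,n)$ is large. We prove that with high probability, for all right-hand sides simultaneously, every local minimizer of the rank-constrained least-squares objective is an exact solution. On the same event, Heavy Ball iterative hard thresholding, with step size below the inverse smoothness constant and momentum in $(0,1/2)$, converges to an exact solution from almost every initialization. A variant with curvature steps needs only polynomially many iterations. These results hold at every rank. When $m$, $r$ and $n-r$ are all of order $n$, we locate the threshold more precisely: global convergence holds if $d-s\ge Cn\sqrt{\log n}$, and almost surely fails for some right-hand side if $d-s<r$.

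***Index Terms*—** Affine rank minimization, Heavy Ball method, Iterative hard thresholding, Optimization landscape.

## 1. INTRODUCTION

Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^s$ and a vector $y$, affine rank minimization asks for a matrix $X$ of small rank with $\mathcal AX=y$. The problem includes matrix completion and is NP-hard in general [2]. Matrices of rank $r$ have $d=r(m+n-r)$ degrees of freedom, so they can fit arbitrary data only if $s\le d$.

Iterative hard thresholding (IHT) alternates a gradient step with a truncated singular value decomposition. Its global theory [3, 4], like the theory of the associated least-squares landscape [5, 6], rests on the restricted isometry property (RIP). Recent global guarantees for completion replace RIP by incoherence [8]. All of these results require $s>d$ and data generated by a low-rank matrix. Vu and Raich [1] added Heavy Ball (HB) momentum to IHT and analyzed its rate near a solution without RIP. They predicted that this local behavior changes at $s=d$, and they pointed out that global convergence is open when RIP is unavailable; see also [7].

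For $s<d$, RIP of order $2r$ is impossible, and much less is known. Arguments of Burer–Monteiro type exclude spurious local minima when $s$ is at most of order $r^2$ [9, 10, 11]. For general semidefinite programs this order cannot be improved [12]. For Gaussian measurements and a symmetric factorization, Oymak and Soltanolkotabi [13] proved that gradient descent from a prescribed initialization fits the data when $s$ is a small constant multiple of the parameter count. Close to $s=d$, even the existence of a solution is in question, since real solutions can require a larger rank than complex ones [14].

In this work, we show that for Gaussian measurements the landscape has no spurious local minima up to $s=(1-o(1))d$, at every rank and for all data at once. We deduce that the algorithm of [1] converges globally in this range. We also give a polynomial-time variant. For $s\le c\,mn/\log m$, large $n$ and almost every $y$, it attains the minimum possible rank up to an additive error of one. Finally, we prove that a gap of at least $r$ between $s$ and $d$ is necessary. Our results concern fitting the data, since a generic rank-$r$ matrix cannot be identified when $s<d$. They do not extend to entry sampling, as we show in Section 4.3.

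## 2. NOTATIONS

We assume $m\ge n>r\ge1$ and write
$$d=r(m+n-r),\qquad g=d-s,\qquad f(X)=\tfrac12\|\mathcal AX-y\|^2 .$$
Note that $d\ge rm$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_2$ denotes the operator norm. A matrix or linear map is *Gaussian* if its coefficients are i.i.d. standard normal.

Let $\mathcal M$ be the set of real $m\times n$ matrices of rank at most $r$, and let $\mathcal P_r(X)$ be a nearest point of $\mathcal M$ to $X$. For $X\in\mathcal M$ with compact SVD $U_1\Sigma_1V_1^T$, complete the factors to orthogonal matrices $[U_1\ U_2]$ and $[V_1\ V_2]$, and put $\Delta_{ab}=U_a^T\Delta V_b$. The tangent space at $X$ to the matrices of the same rank is $T_X=\{\Delta:\Delta_{22}=0\}$. The orthogonal projection onto it is $P_{T_X}$.

If $X$ has rank $r$, then $\dim T_X=d$, and
$$\psi_X(\Delta)=X+\Delta+U_2\Delta_{21}(\Sigma_1+\Delta_{11})^{-1}\Delta_{12}V_2^T,\qquad \Delta\in T_X,$$
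is a chart of $\mathcal M$ near $X$. Its quadratic term is $N_X(\Delta)=U_2\Delta_{21}\Sigma_1^{-1}\Delta_{12}V_2^T$. The Hessian of $f\circ\psi_X$ at zero is the form
$$\|\mathcal A\Delta\|^2+2\langle\nabla f(X),N_X(\Delta)\rangle. \tag{1}$$

We call $y$ *regular* if $\mathcal A(T_X)=\mathbb R^s$ for every nonzero $X\in\mathcal M$ with $\mathcal AX=y$. By Sard's theorem, applied to each rank, almost every $y$ is regular. The map $(\mathcal A,X)\mapsto\mathcal AX$ is a submersion for $X\ne0$. Hence, by parametric transversality, $y=0$ is regular for almost every $\mathcal A$.

## 3. BACKGROUND

Algorithm 1 is the method of [1], written for a general measurement map. The momentum is added after the projection, and our proof uses this feature.

**Algorithm 1** HB-IHT

1: Choose $X^{(0)},X^{(1)}\in\mathbb R^{m\times n}$

2: **for** $k=1,2,\ldots$ **do**

3: $\quad X^{(k+1)}=\mathcal P_r\big(X^{(k)}-\alpha\nabla f(X^{(k)})\big)+\beta\big(X^{(k)}-X^{(k-1)}\big)$

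**Table 1.** Global guarantees for low-rank problems with $s$ linear measurements.

| Approach | Measurements | Data | Conclusion |
|---|---|---|---|
| RIP [3–6] | $s\gtrsim d$ | low-rank signal | convergence; no spurious minima |
| Burer–Monteiro [9–11] | $s\lesssim r^2$ | no signal assumed | no spurious minima |
| Overparameterization [13] | $s\le cd$ | no signal assumed | convergence from a prescribed start |
| This paper (Gaussian) | $s\le(1-o(1))d$ | all $y$ at once | no spurious minima; convergence from almost every start |

The closest work in method is that of Montanari and Subag [15]. They solve $D-O(\sqrt{D\log D})$ random homogeneous polynomial equations on the sphere of $\mathbb R^D$ by following directions of negative curvature. We take from them the idea of combining a net with a large deviation estimate on the kernel of the Jacobian. Three further difficulties arise here. The set $\mathcal M$ is singular. The relevant Hessian is not a GOE matrix and can be arbitrarily ill-conditioned. To cover all $y$, we must also treat residuals far smaller than the mesh of the net.

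We use the following known results.

**(F1)** *(See [16].)* A Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$. An $L$-Lipschitz function of it exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. In particular, if $a,b\le d^2$, its operator norm exceeds $4d$ with probability at most $e^{-2d^2}$.

**(F2)** *(Rephrased from [17, Theorem 2.3].)* There are absolute constants $C_1,c_1>0$ with the following property. If $\mathcal B:\mathbb R^{m\times n}\to\mathbb R^{M}$ is Gaussian and $M\ge C_1im$, then with probability at least $1-C_1e^{-c_1M}$, every $Z$ of rank at most $i$ satisfies $\|\mathcal BZ\|\ge\frac12\sqrt M\|Z\|$.

**(F3)** *(From [18, Theorem 3.1] and compactness.)* Let $\bar f$ equal $f$ on $\mathcal M$ and $+\infty$ elsewhere. For every radius $R_0$ and level $E$, there are $\theta\in[1/2,1)$ and $C,\epsilon>0$ such that $|f(Z)-E|^\theta\le C\|\xi\|$ whenever $Z\in\mathcal M$, $\|Z\|\le R_0$, $|f(Z)-E|\le\epsilon$, and $\xi$ is a limiting subgradient of $\bar f$ at $Z$.

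## 4. MAIN RESULTS

In Proposition 1 and Theorems 1–3, $\mathcal A$ is Gaussian, $1\le s<d$, and
$$g^2\ge C_0\,d\log d,\qquad g\,(mn-s)\ge C_0\,dm, \tag{2}$$
where $C_0$ is a sufficiently large absolute constant.

Both inequalities hold if $g\ge C(\sqrt{d\log d}+d/\sqrt n)$. For the second one, use $mn-s\ge mn/4$ when $r\le n/2$. When $r>n/2$, use $mn-s\ge g$ and $d\ge mn/2$. Thus (2) holds at every rank and aspect ratio if $s\le(1-\epsilon)d$ and $n\ge n_0(\epsilon)$.

The following property takes the place of RIP. It says that a residual which cannot be reduced to first order can be reduced to second order, along a direction that the measurements do not see.

**Proposition 1.** *Let $\eta=d^{-54}$. There is an event $\mathcal E$ of probability at least $1-e^{-m}$ on which $\mathcal A$ is onto, $0$ is regular, and the following holds. For every $X$ of rank $r$ and every unit $W$ in the range of $\mathcal A^*$ with $\|P_{T_X}W\|\le\eta$, there is a unit $\Delta\in T_X\cap\ker\mathcal A$ such that*
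$$\langle W,N_X(\Delta)\rangle\le-\eta/\sigma_r(X). \tag{3}$$

The event $\mathcal E$ does not depend on $y$, so the data may be chosen after seeing $\mathcal A$. All proofs are given in Section 6.

**Theorem 1.** *On $\mathcal E$, the map $\mathcal A:\mathcal M\to\mathbb R^s$ is open and onto. For every $y\in\mathbb R^s$:*

1. *every local minimizer of $f$ on $\mathcal M$ satisfies $\mathcal AX=y$;*
2. *every stationary point of $(L,R)\mapsto f(LR^T)$ on $\mathbb R^{m\times r}\times\mathbb R^{n\times r}$ with positive semidefinite Hessian satisfies $\mathcal A(LR^T)=y$.*

Openness also covers other losses. If $\ell$ is any convex function on $\mathbb R^s$, every local minimizer of $\ell(\mathcal AX)$ on $\mathcal M$ attains the unconstrained minimum of $\ell$.

### 4.1. HB-IHT

**Theorem 2.** *On $\mathcal E$, let $y\in\mathbb R^s$, $0<\alpha<\|\mathcal A\|_2^{-2}$ and $0<\beta<1/2$ be arbitrary. For Lebesgue-almost every pair $(X^{(0)},X^{(1)})$, Algorithm 1 converges to a matrix $X_*\in\mathcal M$ with $\mathcal AX_*=y$. If $y$ is nonzero and regular, which is true of almost every $y$, the convergence is linear.*

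The momentum has a specific role in the proof. When $\beta>0$, the update is an invertible affine function of $X^{(k-1)}$. Preimages of null sets are therefore null, even though $\mathcal P_r$ is discontinuous and lowers the dimension.

### 4.2. A polynomial-time variant

Theorem 2 does not bound the time spent near saddle points. Algorithm 2 obtains such a bound by using (3) directly. In this subsection, we multiply $\mathcal A$ and $y$ by $(\mathcal A\mathcal A^*)^{-1/2}$, so that $\mathcal A\mathcal A^*=I$. This changes neither the solutions nor the conclusions of Proposition 1.

**Algorithm 2** Thresholding with curvature steps

1: Choose $X^{(0)}\in\mathcal M$

2: **for** $k=0,1,\ldots$ **do**

3: $\quad X=X^{(k)}$, $\rho=\|\mathcal AX-y\|$; stop if $\rho=0$; $W=\nabla f(X)/\rho$

4: $\quad$**if** $\sigma_r(X)\le\rho/(4n)$ **then** $X^{(k+1)}=\mathcal P_{r-1}(X)-\rho\,\mathcal P_1(W)$

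5: $\quad$**else if** $\|P_{T_X}W\|>\eta$ **then** $X^{(k+1)}=X-\rho W'$, where $W'$ is whichever of $U_1U_1^TW$ and $WV_1V_1^T$ has the larger norm

6: $\quad$**else** $X^{(k+1)}=\psi_X(t\Delta)$, where $t=\eta\sqrt{\rho\,\sigma_r(X)/(16n)}$ and $\Delta$ minimizes $\langle W,N_X(\Delta)\rangle$ over unit $\Delta\in T_X\cap\ker\mathcal A$

In exact arithmetic, an iteration costs a bounded number of singular value or eigenvalue decompositions and polynomially many further operations.

**Theorem 3.** *Let $\kappa=\eta^3/(64n)\ge d^{-164}$. On $\mathcal E$, for every $y$ and every $X^{(0)}\in\mathcal M$, the iterates of Algorithm 2 lie in $\mathcal M$ and satisfy*
$$\|\mathcal AX^{(k)}-y\|\le(1-\kappa)^k\rho_0,\qquad \rho_0=\|\mathcal AX^{(0)}-y\|.$$
*They converge to an exact solution $X_*\in\mathcal M$ with*
$$\|X_*-X^{(0)}\|\le8\kappa^{-2}\rho_0+4\kappa^{-1}\sqrt{\rho_0\,\sigma_r(X^{(0)})}. \tag{4}$$

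We have made no attempt to optimize the exponents.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Let $m\ge n\ge1/c$ and $1\le s\le c\,mn/\log m$, and let $r_*$ be the least integer with $r_*(m+n-r_*)\ge s$. For Gaussian $\mathcal A$, with probability at least $1-e^{-m}$, Theorems 1–3 apply with $r=r_*+1$. Almost no $y$ admits a solution of rank less than $r_*$.*

### 4.3. Sharpness

If $s>d$, then $\mathcal A(\mathcal M)$ is a semialgebraic set of dimension at most $d$, so almost no $y$ can be fitted. Global convergence in fact fails slightly earlier.

**Theorem 4.** *Let $\mathcal A$ be Gaussian and $0\le g<r$. Almost surely, there is a $y$ for which $f$ has a strict local minimizer on $\mathcal M$ with nonzero residual. For all $\alpha,\beta$ as in Theorem 2, this minimizer attracts Algorithm 1 from a nonempty open set of initial pairs.*

When $m$, $r$ and $n-r$ are of order $n$, condition (2) reduces to $g\ge Cn\sqrt{\log n}$. In this regime, Theorems 2 and 4 determine the necessary gap up to a factor of order $\sqrt{\log n}$.

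Two examples explain the assumption on $\mathcal A$.

*Genericity is not enough.* Let $0\le g<r(n-r)$. Take $X$ of rank $r$ and $W\perp T_X$ of rank $n-r$. The form $\langle W,N_X(\cdot)\rangle$ has $r(n-r)$ positive eigenvalues, so it is positive definite on some $K\subset T_X$ of dimension $g+1$. Choose $\mathcal A$ so that $\mathcal A^*$ has range $\mathbb RW\oplus(T_X\cap K^\perp)$, and choose $y$ so that $\nabla f(X)=\epsilon W$. For small $\epsilon>0$, the Hessian (1) is positive definite. This local minimizer with nonzero residual persists for an open set of maps $\mathcal A$.

*Entry sampling behaves differently.* Suppose that the entry $(i,j)$ is observed, together with $r$ further entries in its row, in columns $J$, and $r$ further entries in its column, in rows $I$. Take $X$ of rank $r$ that vanishes in row $i$ and column $j$ and has $X_{IJ}$ invertible. Let the data agree with $X$, except for the value $\epsilon$ at $(i,j)$. Every nearby $Z\in\mathcal M$ has $Z_{ij}=Z_{iJ}Z_{IJ}^{-1}Z_{Ij}$. For small $\epsilon>0$, it follows that
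$$2f(Z)\ge\epsilon^2-C\epsilon\|Z_{iJ}\|\|Z_{Ij}\|+\|Z_{iJ}\|^2+\|Z_{Ij}\|^2\ge2f(X).$$
Thus $X$ is a local minimizer with nonzero residual.

## 5. CONCLUSION AND FUTURE WORK

For Gaussian measurements, low-rank least squares has no spurious local minima almost up to the largest number of equations that can be fitted, and HB-IHT solves the problem globally in that range. Several questions remain. We do not know the exact order of the necessary gap, particularly at small rank. Theorem 2 requires $\beta<1/2$ and does not establish acceleration over plain IHT. It would also be useful to obtain a dimension-free version of Theorem 3 for $s\le(1-\epsilon)d$, and to treat dense non-Gaussian measurements.

## 6. APPENDIX: PROOFS

### 6.1. Two lemmas on Gaussian matrices

In Sections 6.1 and 6.2, we assume (2) and put $j=\lceil1000d/g\rceil\le2000d/g$. By taking $C_0$ large, we ensure that $j\le g/1024$ and that $d$, $g$ and $(mn-s)/(jm)$ exceed any prescribed absolute constant.

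**Lemma 1.** *If $G$ is a Gaussian $a\times b$ matrix with $a\le d$, and $1\le i\le\min(a,b)$, then*
$$\mathbb P\{\sigma_i(G)\le d^{-3}\}\le d^{-(a-i+1)(b-i+1)}.$$

*Proof.* Suppose that $\sigma_i(G)\le d^{-3}$. Choose $i-1$ rows spanning the largest $(i-1)$-dimensional volume $v$, and adjoin any other row. The resulting matrix has least singular value at most $d^{-3}$. One of its rows is therefore within $\sqrt i\,d^{-3}$ of the span of the others, and its volume is at most $\sqrt i\,d^{-3}v$. Hence the adjoined row is within $\sqrt i\,d^{-3}$ of the span of the chosen rows.

For a fixed choice of $i-1$ rows, this happens for all the other rows with probability at most $(\sqrt i\,d^{-3})^{(a-i+1)(b-i+1)}$. There are at most $d^{a-i+1}$ choices. ∎

**Lemma 2.** *Split $x\in\mathbb R^d$ into blocks $(x_1,x_2,x_3)$, and let $q(x)=x_1^T\Lambda x_2$, where $\|\Lambda\|_2\le2$ and $\sigma_{4j}(\Lambda)\ge d^{-3}$. Let $K$ be a uniformly random $g$-dimensional subspace. Except with probability $2d^{-jg/4}+3e^{-g^2/2048}$, the space $K$ contains a $j$-dimensional subspace on which $q(x)\le-d^{-53}\|x\|^2$.*

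*Proof.* Realize $K$ as the range of a Gaussian $d\times g$ matrix $G$ with blocks $G_1,G_2,G_3$. By (F1), we may discard the event $\|G\|_2>4d$.

Let $\mu_1\ge\dots\ge\mu_g\ge0$ be the singular values of $\Lambda G_2$, padded with zeros. The projection of $G_2$ onto the top $4j$ right singular vectors of $\Lambda$ is a Gaussian $4j\times g$ matrix. By Lemma 1, $\mu_{2j}\ge d^{-6}$ except with probability $d^{-jg}$. We condition on a value of $G_2$ for which this holds and $\mu_1\le8d$.

In the basis of right singular vectors of $\Lambda G_2$, we have
$$q(Gv)=v^T\,\Gamma\operatorname{diag}(\mu)\,v,$$
where $\Gamma$ is a Gaussian $g\times g$ matrix. Its columns with $\mu_b=0$ can be sampled separately. Put $h=\lceil g/2\rceil$.

*Case 1: $\mu_h\ge d^{-50}$.* Define
$$D=\operatorname{diag}\big(1/\max(\mu_a,\mu_h)\big),\qquad D_1=\mu_hD,\qquad D_2=\operatorname{diag}(\mu)D.$$
Both $D_1$ and $D_2$ are contractions. The first equals one at indices $a\ge h$, and the second equals one at indices $a\le h$. With $H=D_1\Gamma D_2+D_2\Gamma^TD_1$,
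$$q(GDu)=\frac{u^THu}{2\mu_h}.$$

By (F1), $\mathbb E\|H\|_2\le4\sqrt g$. The entries $H_{ab}$ with $b\le h<a$ are independent centered Gaussians of variance at least one. Counting their mirror images as well gives $\mathbb E\|H\|\ge g/2$. Since $H$ and $-H$ have the same law, the negative part of $H$ has expected Frobenius norm at least $g/4$.

Let $\Phi$ be the Euclidean norm of the negative eigenvalues of $H$ after omitting the $j$ smallest. Then
$$\mathbb E\Phi\ge g/4-4\sqrt{jg}\ge g/8.$$
By the Hoffman–Wielandt inequality, $\Phi$ is a 2-Lipschitz function of $\Gamma$. Hence $\Phi\ge g/16$, except with probability $e^{-g^2/2048}$.

In that case, $H$ has $j$ eigenvalues at most $-\sqrt g/16\le-1$. Since $\|GDu\|\le4d\|u\|/\mu_h$, every $u$ in the span of their eigenvectors satisfies
$$q(GDu)\le-\frac{\mu_h}{32d^2}\|GDu\|^2\le-d^{-53}\|GDu\|^2 .$$

*Case 2: $\mu_h<d^{-50}$.* Let $\Gamma'$ consist of the last $g-h$ rows and first $2j$ columns of $\Gamma$. Except with probability $d^{-jg/4}+e^{-2d^2}$, we have $\sigma_j(\Gamma')\ge d^{-3}$ and $\|\Gamma\|_2\le4d$. The matrix $B=\Gamma'\operatorname{diag}(\mu_1,\dots,\mu_{2j})$ then satisfies $\sigma_j(B)\ge d^{-9}$ and $\|B\|_2\le32d^2$.

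For $u$ in the span of the top $j$ right singular vectors of $B$, put $v=(u,0,-d^{21}Bu)$. Then $\|v\|\le d^{24}\|u\|$, and
$$q(Gv)\le32d^2\|u\|^2-d^{21}\|Bu\|^2+4d\mu_h\|v\|^2\le-\|u\|^2+4d^{-49}\|v\|^2\le-\tfrac12d^{-48}\|v\|^2 .$$
Together with $\|Gv\|\le4d\|v\|$, this gives the claim. ∎

### 6.2. Proof of Proposition 1

*Step 1: global events.* By (F1) and Lemma 1, except with probability $e^{-2d^2}+d^{-(mn-s)}$,
$$\|\mathcal A\|_2\le4d,\qquad\sigma_s(\mathcal A)\ge d^{-3}. \tag{5}$$

The range of $\mathcal A^*$ has the law of the kernel of a Gaussian map $\mathcal B$ with $mn-s$ rows. Apply (F1) and (F2) to $\mathcal B$, with $i=4j$. For a unit $W\in\ker\mathcal B$, write $W=W_1+W_2$ with $W_1=\mathcal P_{4j}(W)$. Then
$$\tfrac12\|W_1\|\le\|\mathcal BW_1\|=\|\mathcal BW_2\|\le4d\|W_2\|,$$
so $\|W_2\|\ge1/(9d)$. Thus, except with probability $C_1e^{-c_1(mn-s)}+e^{-2d^2}$,
$$\sigma_{4j}(W)\ge d^{-2}\quad\text{for every unit }W\text{ in the range of }\mathcal A^*. \tag{6}$$

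*Step 2: a net.* Consider tuples $p=(U,V,S,w)$ of the following kind. The matrices $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have orthonormal columns. The matrix $S$ is diagonal, with entries in $[0,1]$ and $S_{rr}=1$. The vector $w\in\mathbb R^s$ has norm at most $d^3$. Define
$$T_p=T_{UV^T},\qquad W_p=(I-P_{T_p})\mathcal A^*w,\qquad q_p(\Delta)=\langle W_p,\Delta VSU^T\Delta\rangle. \tag{7}$$
The tuples lie in a ball of radius $2d^3$ in dimension at most $4d$. They therefore have a net of mesh $\delta=d^{-58}$ and size at most $d^{248d}$.

We require two properties at every point $p$ of the net.

(a) Fewer than $j$ of the $s$ singular values of $\mathcal AP_{T_p}$ are at most $d^{-3}$.

(b) If $\|W_p\|_2\le2$ and $\sigma_{4j}(W_p)\ge d^{-3}$, then $T_p\cap\ker\mathcal A$ contains a $j$-dimensional subspace $F_p$ on which $q_p(\Delta)\le-d^{-53}\|\Delta\|^2$.

The restriction of $\mathcal A$ to $T_p$ is a Gaussian $s\times d$ matrix. By Lemma 1, (a) fails with probability at most $d^{-jg}$. It is automatic if $j>s$.

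The kernel of this restriction is a uniformly random $g$-dimensional subspace of $T_p$. It is independent of $W_p$, which depends only on the restriction of $\mathcal A$ to $T_p^\perp$. Moreover, $q_p$ is a bilinear form in $(\Delta_{21},\Delta_{12})$ with matrix $S\otimes(U_2^TW_pV_2)$. Since $\|S\|_2=S_{rr}=1$, Lemma 2 bounds the probability that (b) fails.

The probability of any failure on the net is thus at most
$$d^{248d}\big(3d^{-250d}+3e^{-g^2/2048}\big).$$
Condition (2) also gives $mn-s\ge C_0m$. For large $C_0$, all the failure probabilities in Steps 1 and 2 sum to at most $e^{-m}$. Let $\mathcal E$ be the event that no failure occurs and $0$ is regular.

*Step 3: passage to the exact kernel.* Let $X$ and $W=\mathcal A^*w$ be as in the proposition. By (5), the tuple $p_0=(U_1,V_1,\sigma_r(X)\Sigma_1^{-1},w)$ is admissible, and
$$q_{p_0}(\Delta)=\sigma_r(X)\langle W,N_X(\Delta)\rangle .$$
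For a net point $p$ within distance $\delta$ of $p_0$, we have
$$\|P_{T_p}-P_{T_X}\|_2\le4\delta,\qquad\|W_p-W\|\le\eta+5d\delta,\qquad|q_p(\Delta)-q_{p_0}(\Delta)|\le6d\delta\|\Delta\|^2 .$$
By (6), the hypotheses of (b) hold at $p$.

Put $J=\mathcal AP_{T_X}$. By (a), fewer than $j$ nonzero singular values of $J$ are below $d^{-3}/2$. Since $\dim F_p=j$, some unit $\Delta'\in F_p$ is orthogonal to all the corresponding right singular vectors. It satisfies
$$\|J\Delta'\|=\|\mathcal A(P_{T_X}-P_{T_p})\Delta'\|\le16d\delta .$$
The component of $\Delta'$ in the row space of $J$ therefore has norm at most $32d^4\delta$. Its component in $T_X^\perp$ has norm at most $4\delta$.

It follows that the projection $\Delta$ of $\Delta'$ onto $T_X\cap\ker\mathcal A$ is within $36d^4\delta$ of $\Delta'$. Hence
$$q_{p_0}(\Delta)\le-d^{-53}+O(d^{-54})\le-\eta .$$
Normalizing $\Delta$ preserves this inequality and proves (3). ∎

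### 6.3. Proofs of Theorem 3 and Corollary 1

Since $\mathcal A\mathcal A^*=I$, we have $\|W\|=1$ and $\mathcal AX-y=\rho\,\mathcal AW$. Write $\sigma=\sigma_r(X)$, and let $\rho'$ be the norm of the next residual.

In line 4, the new iterate has rank at most $r$. Since $\|\mathcal P_1(W)\|^2\ge1/n$,
$$\rho'\le\rho\sqrt{1-1/n}+\sigma\le\big(1-\tfrac1{4n}\big)\rho .$$

In line 5, the update stays within the column space or the row space of $X$. The matrix $W'$ is an orthogonal projection of $W$ with $\|W'\|^2\ge\eta^2/2$. Thus $\rho'\le\rho\sqrt{1-\eta^2/2}$.

In line 6, $\rho<4n\sigma$ gives $t\le\eta\sigma/2$. Write $\psi_X(t\Delta)=X+t\Delta+t^2N_t$. Since $\|\Delta_{21}\|\|\Delta_{12}\|\le1/2$,
$$\|N_t\|\le1/\sigma,\qquad\|N_t-N_X(\Delta)\|\le t/\sigma^2 .$$
By (3), $\langle W,N_t\rangle\le-\eta/(2\sigma)$. Put $\lambda=\eta^2/(16n)$, so that $t^2=\lambda\rho\sigma$. As $\mathcal A\Delta=0$,
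$$\rho'^2\le\|\rho W+t^2N_t\|^2\le\rho^2(1-\lambda\eta+\lambda^2)\le\rho^2(1-\lambda\eta/2).$$

In each case, $\rho'\le(1-\kappa)\rho$, and the step has length at most $2\rho+\sqrt{\rho\sigma}$. Let $\ell$ be the length of a finite initial part of the trajectory, and let $\sigma_0=\sigma_r(X^{(0)})$. Along that part, $\sigma\le\sigma_0+\ell$. Summing two geometric series gives
$$\ell\le\frac{2\rho_0}\kappa+\frac2\kappa\sqrt{\rho_0(\sigma_0+\ell)}\le\frac{4\rho_0}{\kappa^2}+\frac2\kappa\sqrt{\rho_0\sigma_0}+\frac\ell2 .$$
The trajectory thus has finite length. Its limit lies in the closed set $\mathcal M$, solves $\mathcal AX=y$, and satisfies (4). ∎

For the corollary, note that $r=r_*+1\le cn/\log m+2$. For small $c$, this gives
$$g\ge m+n-2r_*-1\ge m,\qquad d\le2rm,\qquad mn-s\ge mn/2 .$$
Both inequalities in (2) follow when $c$ is small enough. The last assertion is the dimension count of Section 4.3. ∎

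### 6.4. Proof of Theorem 1

Theorem 3 gives surjectivity. By (4), every vector close to $\mathcal AX$ has a preimage in $\mathcal M$ close to $X$. This proves openness. A local minimizer of $f$ therefore maps to a local minimizer of $z\mapsto\|z-y\|^2$, which proves the first claim.

Now let $(L,R)$ be stationary with nonzero residual. Then $W=\nabla f(LR^T)$ is nonzero, because $\mathcal A$ is onto. The second derivative in the direction $(\dot L,\dot R)$ is
$$\|\mathcal A(\dot LR^T+L\dot R^T)\|^2+2\langle W,\dot L\dot R^T\rangle. \tag{8}$$

Suppose that $Lz=0$ for a unit vector $z$. Choose $u,v$ with $u^TWv<0$, and set $\dot L=tuz^T$ and $\dot R=t^{-1}vz^T$. Then (8) is negative for small $t>0$. The case of a rank-deficient $R$ is symmetric.

Otherwise, $X=LR^T$ has rank $r$, and stationarity gives $W\perp T_X$. Every $\Delta\in T_X$ has the form $\dot LR^T+L\dot R^T$, and then $\langle W,\dot L\dot R^T\rangle=\langle W,N_X(\Delta)\rangle$. Proposition 1 supplies a direction in which (8) is negative. ∎

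### 6.5. Proof of Theorem 2

Step 1 uses the forward–backward envelope [19], and Step 2 follows the Łojasiewicz argument for inertial methods [20]. Step 3 adapts stable-manifold arguments such as [21] to fixed points at which $\mathcal P_r$ may be discontinuous.

*Step 1: a decreasing energy.* Let $Q=\alpha^{-1}I-\mathcal A^*\mathcal A\succ0$. Write
$$Z^{(k)}=\mathcal P_r\big(X^{(k)}-\alpha\nabla f(X^{(k)})\big),\qquad D_k=X^{(k)}-X^{(k-1)},\qquad\ell_k=\|D_k\|+\|D_{k+1}\|.$$
Since $f$ is quadratic, $Z^{(k)}$ attains the minimum in
$$\varphi(X^{(k)})=\min_{Z\in\mathcal M}\ f(Z)+\tfrac12\|Z-X^{(k)}\|_Q^2. \tag{9}$$
Use $Z^{(k)}$ as a candidate in $\varphi(X^{(k+1)})$. The identity $X^{(k)}-Z^{(k)}=\beta D_k-D_{k+1}$ gives
$$\varphi(X^{(k+1)})\le\varphi(X^{(k)})-\tfrac12\|D_{k+1}\|_Q^2+\beta\langle D_k,D_{k+1}\rangle_Q .$$
Therefore $E_k=\varphi(X^{(k)})+\frac14\|D_k\|_Q^2$ satisfies
$$E_k-E_{k+1}\ge\big(\tfrac14-\tfrac\beta2\big)\big(\|D_k\|_Q^2+\|D_{k+1}\|_Q^2\big)\ge c\,\ell_k^2. \tag{10}$$
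It follows that $E_k\downarrow E_\infty\ge0$, that $\ell_k\to0$, and that $f(Z^{(k)})\to E_\infty$.

*Step 2: convergence from every initial pair.* By optimality in (9), $Q(X^{(k)}-Z^{(k)})$ is a subgradient of $\bar f$ at $Z^{(k)}$. Its norm is at most $C\ell_k$, and hence so is the norm of $P_{T_{Z^{(k)}}}\nabla f(Z^{(k)})$.

The sublevel sets of $f$ on $\mathcal M$ may be unbounded, so we need an estimate at infinity. For nonzero $Z\in\mathcal M$, put
$$\nu(Z)=\min_{\|w\|=1}\frac{\max\{\|Z^T(\mathcal A^*w)\|,\ \|(\mathcal A^*w)Z^T\|\}}{\|Z\|}.$$
This function is continuous and invariant under scaling. It is positive exactly when $\mathcal A(T_Z)=\mathbb R^s$. Also $\|P_{T_Z}\mathcal A^*w\|\ge\nu(Z)\|w\|$, so
$$\nu(Z^{(k)})^2f(Z^{(k)})\le C\ell_k^2. \tag{11}$$
Since $0$ is regular, compactness gives a $c>0$ such that $\|\mathcal AZ\|\le c\|Z\|$ implies $\nu(Z)\ge c$. The vectors $\mathcal AZ^{(k)}$ are bounded. Hence there is an $R_0$ such that $f(Z^{(k)})\le C\ell_k^2$ whenever $\|Z^{(k)}\|>R_0$.

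When $\|Z^{(k)}\|\le R_0$, apply (F3) at the level $E_\infty$. Since $E_k=f(Z^{(k)})+O(\ell_k^2)$, both cases give $(E_k-E_\infty)^\theta\le C\ell_k$ for all large $k$. By (10) and concavity,
$$(E_k-E_\infty)^{1-\theta}-(E_{k+1}-E_\infty)^{1-\theta}\ge c\,\ell_k .$$
Thus $\sum_k\ell_k<\infty$. The sequences $X^{(k)}$ and $Z^{(k)}$ converge to a common limit $X_*$, which is a nearest point of $\mathcal M$ to $X_*-\alpha\nabla f(X_*)$.

*Step 3: limits with nonzero residual are unstable.* Let $X_*$ be such a fixed point with $f(X_*)>0$. Then $\nabla f(X_*)\ne0$, which forces $X_*$ to have rank $r$. Moreover, $\nabla f(X_*)$ is orthogonal to $T=T_{X_*}$.

Represent the Hessian (1) by an operator $H$ on $T$ that is self-adjoint for the $Q$ inner product. Minimality in (9) gives $I+H\succeq0$. By Proposition 1, $H$ has a negative eigenvalue. So $I+H$ has an eigenvalue in $[0,1)$.

In the chart $Z=\psi_{X_*}(\xi)$, first-order optimality in (9) is a smooth equation in $(\xi,X)$. Its linearization at $(0,X_*)$ is
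$$(I+H)\dot\xi=\Pi\dot X,$$
where $\Pi$ is the $Q$-orthogonal projection onto $T$. Choose a $Q$-orthonormal basis consisting of eigenvectors of $I+H$ and vectors $Q$-orthogonal to $T$.

Consider two trajectories that stay in a small open neighborhood $\mathcal O$ of $X_*$. Let $Y_k$ be their difference, and let $x_k$ be one coordinate of $Y_k$. Recall that $Z^{(k)}=X^{(k+1)}-\beta D_k$. For an eigenvector with eigenvalue $a$, the linearization gives
$$a(x_{k+1}-\beta x_k+\beta x_{k-1})=x_k+e_k .$$
For the remaining basis vectors, $x_{k+1}-\beta x_k+\beta x_{k-1}=e_k$. In both cases,
$$|e_k|\le\epsilon\big(\|Y_{k-1}\|+\|Y_k\|+\|Y_{k+1}\|\big),$$
where $\epsilon$ can be made arbitrarily small by shrinking $\mathcal O$.

Fix $\omega>1$ such that $a\omega<1$ for every eigenvalue $a<1$, and write $|x|_\omega=\sup_k\omega^{-k}|x_k|$. For $a\ge1$ and for the normal coordinates, the characteristic polynomial is $z^2-(\beta+\lambda)z+\beta$ with $\lambda\in[0,1]$. Its roots lie in the closed unit disc, so
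$$|x|_\omega\le C(|x_0|+|x_1|+|e|_\omega).$$
For $a<1$, solving the recursion for $x_k$ gives
$$\omega^{-k}|x_k|\le\frac{a(\omega+\beta)}{1+a\beta}\,|x|_\omega+|e|_\omega\qquad(k\ge1).$$
The coefficient is less than one, so $|x|_\omega\le C(|x_0|+|e|_\omega)$.

For small $\epsilon$, the error terms can be absorbed. The coordinates of $Y_1$ with $a<1$ are then bounded by a constant times the norm of the other coordinates of $(Y_0,Y_1)$. Hence the initial pairs whose trajectories stay in $\mathcal O$ lie in a Lipschitz graph over a proper subspace. They form a null set.

*Step 4: almost every initial pair.* The map $X\mapsto X-\alpha\nabla f(X)$ is affine and invertible. Its projection $Z(X)$ onto $\mathcal M$ is therefore unique for almost every $X$. One iteration acts by
$$(X,X')\mapsto\big(X',\,Z(X')+\beta(X'-X)\big).$$
For fixed $X'$, the second component is an invertible affine function of $X$. By Fubini's theorem, preimages of null sets are null. In particular, almost no trajectory ever meets a tie in $\mathcal P_r$.

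Countably many neighborhoods from Step 3 cover all fixed points with nonzero residual. A trajectory converging to such a point eventually stays in one of them. The corresponding initial pairs thus form a null set, and Step 2 shows that all other trajectories converge to exact solutions.

Finally, if $y$ is nonzero and regular, then $\nu(X_*)>0$. By (10) and (11), $E_k\le C\ell_k^2\le C'(E_k-E_{k+1})$ for large $k$. Therefore $E_k$, $\ell_k$ and $\|X^{(k)}-X_*\|$ decay geometrically. ∎

### 6.6. Proof of Theorem 4

Let $\mathcal I$ be the set of tuples $(\mathcal A,U,V,w)$ in which $U$ and $V$ have $r$ orthonormal columns, $\|w\|=1$, and $W=\mathcal A^*w$ is orthogonal to $T=T_{UV^T}$. This set is a smooth vector bundle over the triples $(U,V,w)$.

Every $\mathcal A$ occurs in $\mathcal I$. Indeed, $s>d-r\ge mr$, so for any $V$ there is a unit $w$ with $WV=0$. Then $W$ has rank at most $n-r$, and $U$ can be chosen with $U^TW=0$.

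For a point of $\mathcal I$ and an arbitrary $S\in\mathbb R^{r\times r}$, put
$$K=T\cap\ker\mathcal A,\qquad q_S(\Delta)=\langle W,\Delta VSU^T\Delta\rangle .$$
Call the point *good* if the linear map $S\mapsto q_S|_K$ is onto the quadratic forms on $K$.

Fix $(U,V,w)$, and draw $\mathcal A$ from the Gaussian measure on its fiber. Then $W\ne0$ almost surely, and $K$ is an independent, uniformly random subspace of $T$ of dimension $g+1\le r$. For fixed $W$, goodness means that a matrix depending polynomially on a basis of $K$ has full rank. It therefore holds almost surely once it holds for one subspace.

To find such a subspace, choose $u\perp U$ and $v\perp V$ with $u^TWv=1$. Take the matrices
$$\Delta=u(Vx)^T+(Ux)v^T,\qquad x\in\mathbb R^{g+1}\subset\mathbb R^r .$$
On this subspace $q_S(\Delta)=x^TSx$, and every quadratic form is attained.

The points that are not good thus form a null subset of $\mathcal I$. By Sard's theorem, almost every $\mathcal A$ is a regular value of the projection $(\mathcal A,U,V,w)\mapsto\mathcal A$. By Fubini's theorem in local submersion coordinates, for almost every such $\mathcal A$, almost every point above it is good. Since there is at least one point above $\mathcal A$, there is a good one.

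At a good point, choose an invertible $S$ for which $q_S$ is positive definite on $K$. Put $X=US^{-1}V^T$ and $y=\mathcal AX-\epsilon w$. Then $\nabla f(X)=\epsilon W\perp T$, and the Hessian (1) equals
$$\|\mathcal A\Delta\|^2+2\epsilon\,q_S(\Delta).$$
For small $\epsilon>0$, it is positive definite on $T$. So $X$ is a strict local minimizer with nonzero residual.

Take also $\epsilon\|W\|_2<\sigma_r(X)\|\mathcal A\|_2^2$. For every admissible $\alpha$, the pair $(X,X)$ is then a fixed point near which the iteration is smooth. By the linearization in Section 6.5, its characteristic polynomials are $z^2-(\beta+\lambda)z+\beta$ with $\lambda\in[0,1)$. All their roots lie strictly inside the unit disc, so the fixed point is attracting. ∎

## 7. REFERENCES

[1] T. Vu and R. Raich, "Local convergence of the Heavy Ball method in iterative hard thresholding for low-rank matrix completion," in *Proc. IEEE ICASSP*, 2019.

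[2] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Review*, vol. 52, no. 3, 2010.

[3] P. Jain, R. Meka, and I. Dhillon, "Guaranteed rank minimization via singular value projection," in *Advances in Neural Information Processing Systems*, 2010.

[4] R. Khanna and A. Kyrillidis, "IHT dies hard: Provable accelerated iterative hard thresholding," in *Proc. AISTATS*, 2018.

[5] S. Bhojanapalli, B. Neyshabur, and N. Srebro, "Global optimality of local search for low rank matrix recovery," in *Advances in Neural Information Processing Systems*, 2016.

[6] R. Ge, C. Jin, and Y. Zheng, "No spurious local minima in nonconvex low rank problems: A unified geometric analysis," in *Proc. ICML*, 2017.

[7] T. Vu, E. Chunikhina, and R. Raich, "On asymptotic linear convergence rate of iterative hard thresholding for matrix completion," arXiv:2112.14733, 2021.

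[8] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048, 2026.

[9] S. Burer and R. D. C. Monteiro, "Local minima and convergence in low-rank semidefinite programming," *Mathematical Programming*, vol. 103, 2005.

[10] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Communications on Pure and Applied Mathematics*, vol. 73, no. 3, 2020.

[11] U. Jang, J. D. Lee, and E. K. Ryu, "LoRA training in the NTK regime has no spurious local minima," in *Proc. ICML*, 2024.

[12] I. Waldspurger and A. Waters, "Rank optimality for the Burer–Monteiro factorization," *SIAM Journal on Optimization*, vol. 30, no. 3, 2020.

[13] S. Oymak and M. Soltanolkotabi, "Overparameterized nonlinear learning: Gradient descent takes the shortest path?," in *Proc. ICML*, 2019.

[14] D. I. Bernstein, G. Blekherman, and R. Sinn, "Typical and generic ranks in matrix completion," *Linear Algebra and its Applications*, vol. 585, 2020.

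[15] A. Montanari and E. Subag, "On Smale's 17th problem over the reals," arXiv:2405.01735, 2024.

[16] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

[17] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Transactions on Information Theory*, vol. 57, no. 4, 2011.

[18] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM Journal on Optimization*, vol. 17, no. 4, 2007.

[19] A. Themelis, L. Stella, and P. Patrinos, "Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone linesearch algorithms," *SIAM Journal on Optimization*, vol. 28, no. 3, 2018.

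[20] P. Ochs, Y. Chen, T. Brox, and T. Pock, "iPiano: Inertial proximal algorithm for nonconvex optimization," *SIAM Journal on Imaging Sciences*, vol. 7, no. 2, 2014.

[21] M. O'Neill and S. J. Wright, "Behavior of accelerated gradient methods near critical points of nonconvex functions," *Mathematical Programming*, vol. 176, 2019.
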